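# Max-Min Fair Lotteries Can Be Far Easier to Approximate Than Utilitarian Welfare, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawase and Sumita (2020) showed that, for any class of utilities closed under scaling, an α-approximation algorithm for utilitarian welfare yields an α-approximation algorithm for the max-min fair stochastic allocation. We ask how far this guarantee can be from the best possible one. For classes closed under direct sums, it is optimal. In general, assuming NP ≠ RP, it can be off by almost the largest conceivable factor. For every δ > 0, we construct a class of succinctly described monotone utilities, with complementarities, for which the max-min problem has a polynomial-time approximation scheme while welfare has no polynomial-time $n^{-1+\delta}$-approximation. Here $n$ is the number of agents. We also determine what remains of the converse. For every class, a $(1-\varepsilon)$-approximation for the max-min problem yields a randomized $\Omega(1/(1+\varepsilon n))$-approximation for welfare. This is optimal up to a logarithmic factor among black-box reductions with polynomially many queries.

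## Introduction

A lottery over allocations can treat agents fairly even when the goods cannot be divided. Under max-min fairness, we seek a lottery that maximizes the smallest expected utility. This problem is called MaxESW. Its utilitarian counterpart, MaxUSW, asks for an allocation with the largest total utility.

Kawase and Sumita (2020) reduced MaxESW to MaxUSW without any loss in the approximation ratio. Their only assumption on the class of utilities is closure under scaling. They also gave a reduction in the opposite direction when the agents are identical, and used it to prove that their ratio $1-1/e$ for submodular utilities is tight.

It is natural to expect the two problems to be equally hard for every class. By rescaling the agents, we can make a MaxESW algorithm explore the polytope of achievable utility vectors along any positive ray. If its answers are exact, this suffices to maximize welfare over the polytope.

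The goal of this paper is to find out whether the equivalence survives approximation. It does not. The obstruction is a hidden coalition whose members can all be served at once. The coalition is large enough to dominate welfare, but it is a small fraction of the population. It therefore matters for max-min fairness only when the scales of the agents point to it. We arrange that, in this case, the coalition can be decoded from the scales.

## Related Work

The reduction of Kawase and Sumita uses approximate separation (Jansen 2003). Hartman et al. (2025) extended it to leximin fairness and general social choice. For the opposite direction, we are aware only of the result for identical agents and of general results in convex optimization.

Optimization over a well-bounded convex body reduces to sufficiently accurate membership queries (Grötschel, Lovász, and Schrijver 1988; Lee, Sidford, and Vempala 2018). Belloni et al. (2015) minimize convex functions in dimension $n$ under evaluation errors of order $1/n$. Our Theorem 4 is a counterpart of these results, and it uses random finite differences as Lee, Sidford, and Vempala do. Oracle lower bounds based on a hidden random set appear in Svitkina and Fleischer (2011) and, for erroneous oracles, in Singer and Vondrák (2015). Our Theorem 5 follows that method. Such bounds do not separate two computational problems, since they give no efficient implementation of the oracle.

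The closest precedent for our construction is the work of Dobzinski and Vondrák (2012). They combined Unique-SAT with list-decodable codes to turn value-oracle lower bounds into computational hardness. We borrow this idea, but use decoding to solve an optimization problem on every market of the class. Recovering encoded NP witnesses from noisy information goes back at least to Kumar and Sivakumar (1999). We also use the codes of Parvaresh and Vardy (2005), and random tuples in the manner of randomized graph products (Berman and Schnitger 1992).

## Our Results

1. For every class closed under direct sums, MaxESW and MaxUSW have the same approximability (Theorem 1).
2. For every δ > 0, there is a succinct class for which MaxESW has a polynomial-time approximation scheme, while MaxUSW has no $n^{-1+\delta}$-approximation unless NP = RP (Theorem 2). The ratio $1/n$ is trivial for both problems, so the exponent is optimal.
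3. For a second succinct class, MaxUSW is hard to approximate within a polynomial factor unless NP = RP. Yet MaxESW can be solved with relative error $n^{-1+\delta}$ on the hard markets and on all their rescalings (Theorem 3).
4. For every class, relative error ε for MaxESW yields the ratios $1-O(\sqrt{\varepsilon n})$ and $\Omega(1/(1+\varepsilon n))$ for MaxUSW by a randomized reduction (Theorem 4). No black-box reduction with polynomially many queries beats $O(\log n/(\varepsilon n))$ (Theorem 5).

The classes in items 2 and 3 are built for this purpose and have complementarities. Their utilities are given by descriptions, and membership in the class is a promise that algorithms need not verify.

## Preliminaries

A *market* consists of a set $N$ of $n$ agents, a set $E$ of goods, and monotone utilities $u_i:2^E\to\mathbb Q_+$ with $u_i(\emptyset)=0$. An *allocation* $\mathbf X=(X_i)_{i\in N}$ is a list of disjoint bundles. A *lottery* is a distribution over allocations, given by listing its support and probabilities. We write $[r]=\{1,\dots,r\}$.

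> **MaxESW.** Find a lottery $p$ maximizing $\mathrm{ESW}(p)=\min_i \mathbb E_{\mathbf X\sim p}[u_i(X_i)]$.
>
> **MaxUSW.** Find an allocation $\mathbf X$ maximizing $\mathrm{USW}(\mathbf X)=\sum_i u_i(X_i)$.

An α-approximation algorithm runs in polynomial time and attains at least α times the optimum. A randomized one must succeed with probability at least 1/2. Repetition makes the failure probability exponentially small, so we ignore failures of subroutines.

We use the following Chernoff bound. If $Y$ is a sum of independent 0/1 variables, then
$$\Pr[Y\ge r]\le 2^{-r}\qquad\text{for all } r\ge 6\,\mathbb E[Y].\tag{1}$$

**Example 1.** Let $R\subseteq N$ have size $\varepsilon n$, and let there be one good for each member of $R$. A member has utility 1 if she receives her good. Any other agent has utility 1 if she receives all goods. All other values are 0. Giving $E$ to a random agent attains USW 1, whereas the optimum is $\varepsilon n$. The same lottery attains ESW $1/n$, whereas the optimum is $1/(n-\varepsilon n+1)$. Overlooking $R$ thus ruins welfare but costs less than an ε fraction of the max-min value.

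### Classes of Utility Functions

Every class $\mathcal U$ in this paper is closed under positive rational scaling. A $\mathcal U$-market may use any functions of $\mathcal U$ with a common set of goods, with repetitions allowed. We call $\mathcal U$ *succinct* if its members are given by descriptions from which any value can be computed in polynomial time. Algorithms for a succinct class receive these descriptions.

**Proposition 1** (Kawase and Sumita 2020, Theorem 4). *An α-approximation algorithm for $\mathcal U$-MaxUSW yields an α-approximation algorithm for $\mathcal U$-MaxESW.*

## Direct-sum Case

We begin with a case in which Proposition 1 cannot be improved. For $S\subseteq E\times[n]$, let $S^c=\{e:(e,c)\in S\}$. The *direct sum* of functions $f_1,\dots,f_n$ on $2^E$ is $S\mapsto\sum_c f_c(S^c)$. The additive, matroid-additive, gross-substitutes, and submodular classes are closed under this operation. For succinct classes, closure includes the ability to compute a description of the sum in polynomial time.

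**Theorem 1.** *If $\mathcal U$ is closed under direct sums, then an $\alpha(n)$-approximation algorithm for $\mathcal U$-MaxESW yields one for $\mathcal U$-MaxUSW.*

*Proof.* Let $\mathbf X^*$ maximize USW, with value OPT. On $E\times[n]$, define $u'_i(S)=\sum_c u_{i+c}(S^c)$, with indices modulo $n$. Giving agent $i$ the bundle $X^*_{i+c}$ in each copy $c$ gives everyone utility OPT. An α-approximate lottery therefore has expected total utility at least $\alpha n\,\mathrm{OPT}$. Some allocation in its support collects at least $\alpha\,\mathrm{OPT}$ from one copy. That copy gives the required allocation of $E$. □

## Separating the Two Problems

This section proves our main results.

**Theorem 2.** *For every δ > 0, there is a succinct class $\mathcal U$ of multiples of 0/1-valued functions with the following properties.*

1. *For every η > 0, a $(1-\eta)$-approximate solution of $\mathcal U$-MaxESW can be found deterministically in time $2^{O(1/\eta)}$ times a polynomial in the input size.*
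2. *Unless NP = RP, $\mathcal U$-MaxUSW has no randomized $n^{-1+\delta}$-approximation algorithm.*

**Theorem 3.** *For every δ > 0, there are γ > 0, integers $n_k=k^{\Theta(1)}$, and a succinct class $\mathcal U$ over sets of goods $E_k$ with the following properties.*

1. *A deterministic polynomial-time algorithm finds a $(1-n_k^{-1+\delta})$-approximate solution of MaxESW for every $\mathcal U$-market over $E_k$.*
2. *Unless NP = RP, $\mathcal U$-MaxUSW has no randomized $n^{-\gamma}$-approximation algorithm, even on markets over $E_k$ with $n=n_k$ agents.*

We first build markets with hidden coalitions and identify when a coalition can be ignored. We then reduce both theorems to a decoding problem, and finally construct the codes.

### Markets with Passwords

Fix a set $A$ of at least two *types* and integers $\beta,\ell\ge1$. There are two kinds of goods:

- a good $(a,r)$ for each $a\in A$ and $r\in[\beta]$;
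- a good $(a,a',j,b)$ for each ordered pair of distinct types $a,a'$, each $j\in[\ell]$, and each $b\in\{0,1\}$.

The β disjoint bundles $A\times\{r\}$ are called *tickets*. For $a\in A$ and $s\in\{0,1\}^\ell$, the *key* of type $a$ with string $s$ is
$$K(a,s)=(\{a\}\times[\beta])\cup\{(a,a',j,s_j),\ (a',a,j,1-s_j): a'\ne a,\ j\in[\ell]\}.$$
Every key meets every ticket. Two keys of the same type also meet. For $a\ne a'$, comparing the goods $(a,a',j,s_j)$ and $(a,a',j,1-s'_j)$, and likewise for the pair $(a',a)$, gives
$$K(a,s)\cap K(a',s')=\emptyset\iff a\ne a'\text{ and }s=s'.\tag{2}$$

For a *password* $s\in\{0,1\}^\ell\cup\{\bot\}$, let $v_{a,s}(S)=1$ if $S$ contains at least one of the following:

- a ticket;
- two different keys of type $a$;
- the key $K(a,s)$, where $s\ne\bot$.

Otherwise let $v_{a,s}(S)=0$. This function is monotone and normalized. The second condition will let us evaluate it without knowing the password.

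In a *keyed market*, agent $i$ has utility $\lambda_i v_{a_i,s_i}$ with $\lambda_i>0$. She *wins* if her bundle has positive value to her.

**Lemma 1.** *Any β or fewer agents can win together, and so can any agents with distinct types and a common password other than ⊥. Conversely, suppose an allocation has more than β winners. Then they have distinct types and a common password $s\ne\bot$, and $K(a_i,s)$ is the only key of type $a_i$ held by winner $i$.*

*Proof.* For the first claim, hand out tickets or keys. For the converse, some winner holds no ticket and hence holds a key of her type. No other winner can then hold a ticket, so every winner holds a key of her own type. There are at least two winners. By (2), their types are distinct and all these keys have the same string $s$. Thus no winner holds a ticket or two keys of her type, and each must have password $s$. □

Fix $\varepsilon\in(0,1)$. For $B,R\subseteq A$, we say that $B$ *exposes* $R$ if
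$$|B\cap R|>\beta+\varepsilon|B|.$$
For a set $G$ of agents, let
$$d_G(a)=\sum_{i\in G:\,a_i=a}1/\lambda_i .$$
The *level sets* of $G$ are the sets $\{a:d_G(a)>\tau\}$ for $\tau\ge0$. At most $|A|$ of them are nonempty, and they do not depend on the passwords.

**Lemma 2.** *Suppose the agents of a keyed market are partitioned into groups. Each group $G$ has a set $R_G\subseteq A$ and a string $s_G$, with different strings for different groups. An agent $i\in G$ has password $s_G$ if $a_i\in R_G$, and ⊥ otherwise.*

*Let $\mathcal H$ be a collection of groups such that, for each $G\in\mathcal H$, no level set of $G$ exposes $R_G$. After all passwords in these groups are replaced by ⊥, the optimal ESW is at least $1-\varepsilon$ times its former value.*

*Proof.* Take an optimal lottery, with value $t$. Agent $i$ wins with probability at least $t_i:=t/\lambda_i$.

Call an allocation *small* if it has at most β winners. By Lemma 1, the winners of any other allocation lie in one group, and we say that the allocation *belongs* to that group. Let $\mu_0$ be the probability of a small allocation, and let $\mu_G$ be the probability of one that belongs to $G$. Let $b_i$ be the probability that the allocation is small and $i$ wins. Then $b_i\le\mu_0$ and $\sum_i b_i\le\beta\mu_0$.

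Fix $G\in\mathcal H$. An allocation that belongs to $G$ has at most one winner of each type in $R_G$, and none of any other type. Hence the sum of $t_i-b_i$ over the agents of type $a$ in $G$ is at most $\min\{t\,d_G(a),\mu_G\}$ if $a\in R_G$, and at most 0 otherwise. Put $B_\tau=\{a:t\,d_G(a)>\tau\}$. No $B_\tau$ exposes $R_G$, so
$$\sum_{i\in G}(t_i-b_i)\le\int_0^{\mu_G}|B_\tau\cap R_G|\,d\tau\le\beta\mu_G+\varepsilon\int_0^\infty|B_\tau|\,d\tau=\beta\mu_G+\varepsilon\sum_{i\in G}t_i.\tag{3}$$

Let $\mu=\mu_0+\sum_{G\in\mathcal H}\mu_G$. Set $y_i=(1-\varepsilon)t_i$ if the group of $i$ is in $\mathcal H$, and $y_i=b_i$ otherwise. Then $0\le y_i\le\mu$, and (3) gives $\sum_i y_i\le\beta\mu$. The polytope $\{z\in[0,1]^N:\sum_i z_i\le\beta\}$ is integral. Thus $y$ is μ times a convex combination of indicator vectors of sets of size at most β.

Remove the small allocations and those that belong to groups in $\mathcal H$. Use the freed probability μ to hand out tickets according to this convex combination. Every agent now wins with probability at least $(1-\varepsilon)t_i$, and no password from $\mathcal H$ is needed. □

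### From Codes to Classes

**Definition 1.** A *decodable ensemble* specifies, for each sufficiently large $k$, a set $A_k$, integers $M_k,\beta_k\ge1$, a number $\varepsilon_k\in(0,1)$, and a set $\mathcal C_k$ of equally long strings called *codes*. The set $A_k$, the integer $\beta_k$, and the length are polynomially bounded and computable in time polynomial in $k$. The following tasks must also take time polynomial in $k$.

1. Given $C\in\mathcal C_k$ and $x\in\{0,1\}^k$, compute an associated set $R_C(x)\subseteq A_k$ of size $M_k$.
2. Given $C\in\mathcal C_k$ and $B\subseteq A_k$, compute a list containing every $x$ such that $B$ exposes $R_C(x)$, with parameters $\beta_k$ and $\varepsilon_k$.
3. Generate a random string that lies in $\mathcal C_k$ with probability at least 1/2.

An ensemble defines a class as follows. A *specification* is a pair $\pi=(C,\varphi)$, where $C\in\mathcal C_k$ and φ is a Boolean circuit with $k$ inputs and at most one satisfying assignment. We require the description of φ to have at most $k^2$ bits, and pad it to a fixed length. Let $E_k$ be the set of goods above for $A=A_k$, $\beta=\beta_k$, and $\ell=|\pi|+k$. We regard these sets as distinct for distinct $k$.

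For $a\in A_k$, define
$$u_{\pi,a}=\begin{cases}v_{a,(\pi,x)}&\text{if some $x$ satisfies $\varphi$ and } a\in R_C(x),\\ v_{a,\bot}&\text{otherwise.}\end{cases}$$
The class $\mathcal U$ consists of the functions $\lambda u_{\pi,a}$, described by $(\lambda,\pi,a)$. Agents in one market may have different specifications.

**Lemma 3.** *The class $\mathcal U$ has the following properties.*

*(a) It is succinct.*

*(b) MaxESW on markets over $E_k$ has a deterministic $(1-\varepsilon_k)$-approximation algorithm. It can also be solved exactly in time $2^k$ times a polynomial.*

*(c) Unless NP = RP, no randomized polynomial-time algorithm achieves a ratio greater than $\beta_k/M_k$ for MaxUSW on markets over $E_k$ with $|A_k|$ agents, for all large $k$.*

*Proof.* (a) Given $S$, first return 1 if it contains a ticket. Otherwise consider the strings $s$ with $K(a,s)\subseteq S$. They form a possibly empty subcube of $\{0,1\}^\ell$, which we find coordinate by coordinate. The value is 0 if the subcube is empty, and 1 if it has at least two points. If it is a single string, test whether this string is $(\pi,x)$ with $\varphi(x)=1$ and $a\in R_C(x)$.

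(b) When all passwords are known, Lemma 1 solves MaxUSW exactly for any scales. We compare the β agents of largest scale (or all agents, if there are fewer) with one candidate for each password other than ⊥. That candidate takes, from each type, an agent of largest scale who has the password. Proposition 1 then solves MaxESW exactly. Trying all $2^k$ inputs of each circuit reveals all passwords, which proves the second claim.

For the first claim, group the agents by specification. For a group $G$ with specification $\pi=(C,\varphi)$, let $R_G=R_C(x)$ and $s_G=(\pi,x)$ if $x$ satisfies φ. If φ is unsatisfiable, let $R_G=\emptyset$ and $s_G=(\pi,0^k)$.

The algorithm decodes every level set of $G$ and tests each listed string against φ. If it finds a satisfying assignment, it knows the passwords in $G$. If not, then no level set of $G$ exposes $R_G$, and it treats all passwords in $G$ as ⊥. It solves the resulting market exactly. By Lemma 2, the value obtained is at least $1-\varepsilon_k$ times the true optimum. Since $v_{a,s}\ge v_{a,\bot}$, the lottery is at least as good in the true market.

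(c) Valiant and Vazirani (1986) give a randomized polynomial-time map from formulas to circuits. It preserves unsatisfiability, and it sends a satisfiable formula to a uniquely satisfiable circuit with inverse-polynomial probability. By adding inputs that are forced to be 0, we may assume that the circuit φ has $k$ inputs and at most $k^2$ bits, for a sufficiently large and polynomially bounded $k$.

Generate $C$, and form the market with one agent $u_{(C,\varphi),a}$ for each $a\in A_k$. Suppose $C\in\mathcal C_k$ and φ has a unique satisfying assignment $x$. The optimal USW is then at least $M_k$. A ratio greater than $\beta_k/M_k$ gives more than $\beta_k$ winners. By Lemma 1, we can read $x$ from the bundle of any winner.

Run the algorithm up to its polynomial time bound, and accept only if its output yields a satisfying assignment. This never accepts an unsatisfiable formula. Repetition places SAT in RP. □

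### Construction of the Codes

Let $q$ be a power of two, let $k,h\ge2$ and $m\ge1$, and let $\Phi\in\mathbb F_q[Y]$ be irreducible of degree $k$. For a polynomial $f$ of degree less than $k$, put $f^{(j)}=f^{h^j}\bmod\Phi$ and
$$\Gamma(f)=\{(\xi,f^{(0)}(\xi),\dots,f^{(m-1)}(\xi)):\xi\in\mathbb F_q\}.$$
The next lemma is the decoder of Parvaresh and Vardy (2005), with the parameters of Guruswami, Umans, and Vadhan (2009). The case $m=1$ is due to Sudan (1997). We recall the proof.

**Lemma 4.** *Given $B\subseteq\mathbb F_q^{m+1}$, we can list every $f$ of degree less than $k$ with*
$$|B\cap\Gamma(f)|>|B|/h^m+mkh$$
*deterministically in time polynomial in $q^m$, $h^m$, and $k$.*

*Proof.* Linear algebra gives a nonzero polynomial $\Psi(Y,Z_0,\dots,Z_{m-1})$ vanishing on $B$, of degree at most $\lfloor|B|/h^m\rfloor$ in $Y$ and less than $h$ in each $Z_j$. Since Φ has no root in $\mathbb F_q$, we may divide out all factors $\Phi(Y)$.

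For $f$ as in the statement, $\Psi(Y,f^{(0)},\dots,f^{(m-1)})$ has more roots than its degree bound, so it is zero. Hence $f$ is a root of $\Psi(Y,Z,Z^h,\dots,Z^{h^{m-1}})$ over the field $\mathbb F_q[Y]/(\Phi)$. This polynomial in $Z$ has degree less than $h^m$. It is nonzero because base-$h$ expansions are unique. In characteristic two, both Φ and the roots can be found deterministically in polynomial time (Shoup 1990; Berlekamp 1970). □

From now on, $Q$ is the least power of two with $Q\ge k$. For $x\in\{0,1\}^k$, let $f_x$ be the polynomial with coefficient vector $x$.

*Proof of Theorem 3.* Fix $m\ge4$ with $4/(m+1)\le\delta$, and let $q=Q^m$ and $h=Q^{m-3}$. Use a single code, with $A_k=\mathbb F_q^{m+1}$ and $R(x)=\Gamma(f_x)$. By Lemma 4, this is a decodable ensemble with $M_k=q$, $\beta_k=mkh$, and $\varepsilon_k=h^{-m}$.

Put $n_k=|A_k|=Q^{m(m+1)}$. For $k>m$,
$$\varepsilon_k=n_k^{-1+4/(m+1)},\qquad \beta_k/M_k=mk/Q^3<1/Q=n_k^{-1/(m(m+1))}.$$
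Apply Lemma 3 with $\gamma=1/(m(m+1))$. □

For Theorem 2, the coalition must have size $|A_k|^{1-O(\delta)}$. It must also be recoverable from any $|A_k|^{O(\delta)}$ of its members, even when they are mixed with many nonmembers. To achieve this, we let each type record short hashes of several values of $f_x$.

**Lemma 5.** *Fix an even integer $d\ge6$, and let $D=3d$ and $q=Q^D$. There is a decodable ensemble with*
$$|A_k|=q^{d+1},\qquad M_k=q^d,\qquad \beta_k=q^2,\qquad \varepsilon_k=6D/Q.$$

*Proof.* Write $M=q^d$ and let $A_k=[M]\times[Q]^D$. For each $(y,j)\in[M]\times[D]$, a code $C$ lists a point $\xi_{y,j}\in\mathbb F_q$ and the table of a function $H_{y,j}:\mathbb F_q\to[Q]$. Define
$$R_C(x)=\Big\{\big(y,\ (H_{y,j}(f_x(\xi_{y,j})))_{j\in[D]}\big):y\in[M]\Big\}.$$

A *clue* is a triple $(y,j,c)\in[M]\times[D]\times[Q]$. An element $z\in\mathbb F_q$ *fits* this clue if $H_{y,j}(z)=c$. We call $z$ *popular* for a set $I$ of clues if it fits more than $Q+6|I|/Q$ of them. Let $\mathcal C_k$ consist of the codes with the following two properties.

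- **(P1)** For every $P\subseteq\mathbb F_q$ with $|P|\le q^{2/3}$, fewer than $q$ indices $y$ have all of $\xi_{y,1},\dots,\xi_{y,D}$ in $P$.
- **(P2)** Every set of clues has fewer than $Q^2$ popular elements.

*Generation.* Choose all points and table entries independently and uniformly. For a fixed $P$ as in (P1), an index has all its points in $P$ with probability at most $q^{-D/3}=1/M$. Thus (P1) fails with probability at most
$$2^q\binom Mq M^{-q}\le 2^q/q!=o(1).$$

For (P2), the empty set has no popular element. Fix a nonempty set $I$ of clues and a set $Z$ of $Q^2$ field elements. For each $(y,j)$, an element fits at most one clue with these two indices. The number of fitting pairs in $Z\times I$ is therefore a sum of independent 0/1 variables, indexed by $(z,y,j)$, with mean $Q|I|$. If all elements of $Z$ are popular, this number exceeds $Q^3+6Q|I|$.

For large $k$, both $q$ and the total number of clues are at most $2^Q$. By (1) and a union bound over $Z$ and $I$, property (P2) fails with probability at most
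$$\sum_{r\ge1}2^{Q^3}\cdot2^{Qr}\cdot2^{-Q^3-6Qr}=o(1).$$

*Decoding.* Given $B\subseteq A_k$, form for each $\xi\in\mathbb F_q$ the set
$$I_\xi=\{(y,j,c_j):(y,c)\in B,\ j\in[D],\ \xi_{y,j}=\xi\}.$$
Note that $\sum_\xi|I_\xi|\le D|B|$. Collect the pairs $(\xi,z)$ such that $z$ is popular for $I_\xi$. By (P2), there are fewer than $qQ^2$ of them.

Apply Lemma 4 to these pairs with $m=1$ and $h=\sqrt q$. Its threshold is at most $(Q^2+k)\sqrt q\le Q^3\sqrt q\le q^{2/3}$, because $D\ge18$. We thus list every $x$ for which
$$P_x=\{\xi: f_x(\xi)\text{ is popular for }I_\xi\}$$
has more than $q^{2/3}$ elements.

Suppose that $|P_x|\le q^{2/3}$. The members $(y,c)$ of $B\cap R_C(x)$ have distinct indices $y$. By (P1), all but fewer than $q$ of them have some $j$ with $\xi:=\xi_{y,j}\notin P_x$. Each such member contributes its own clue $(y,j,c_j)\in I_\xi$, which $f_x(\xi)$ fits. For $\xi\notin P_x$, the element $f_x(\xi)$ is not popular for $I_\xi$. Hence
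$$|B\cap R_C(x)|\le q+\sum_{\xi\notin P_x}\Big(Q+\frac{6|I_\xi|}{Q}\Big)\le q^2+\frac{6D}{Q}|B|.$$
So $B$ does not expose $R_C(x)$, and the list contains every required $x$. □

*Proof of Theorem 2.* Use Lemma 5 with $3/(d+1)<\delta$. For $n=|A_k|$, we have
$$\beta_k/M_k=q^{2-d}=n^{-1+3/(d+1)}<n^{-1+\delta},$$
so Lemma 3(c) gives the hardness.

Given η, use the approximation algorithm of Lemma 3(b) if $\varepsilon_k\le\eta$. Otherwise $k\le Q<6D/\eta$, and the exact algorithm has the stated running time. □

## A Quantitative Converse

We now show that a MaxESW algorithm always helps with welfare if it is accurate enough. The relevant error is of order $1/n$, so the exponent in Theorem 3 is also optimal.

A *black-box reduction* is a randomized algorithm with two kinds of queries. It may ask for a value $u_i(S)$. It may also ask for a $(1-\varepsilon)$-approximate MaxESW solution of any market whose utilities are positive multiples of input utilities. Agents may be omitted or repeated in such a market.

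### Reduction for General Utilities

**Theorem 4.** *For every class $\mathcal U$ and $\varepsilon\in(0,1)$, there are black-box reductions achieving the ratios $1-O(\sqrt{\varepsilon n})$ and $\Omega(1/(1+\varepsilon n))$ for $\mathcal U$-MaxUSW. They run in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Let $\sigma=\sqrt{\varepsilon n}$. We first obtain the ratio $1-13\sigma$, for which we may assume $\sigma<1/13$.

Put $U=\max_i u_i(E)$, which we may assume is positive. The optimal USW lies between $U$ and $nU$. Deleting all agents with $u_i(E)<\sigma U/n$ loses at most a σ fraction of it. Let OPT be the optimum for the remaining agents, and define
$$W=\Big\{w\ge0:\sum_i w_iu_i(X_i)\le1\text{ for all }\mathbf X\Big\},\qquad g(x)=\max_{w\in W}w\cdot x .$$
Every coordinate of a vector in $W$ is at most $\rho:=n/(\sigma U)$.

For $x>0$, LP duality shows that the market with utilities $u_i/x_i$ has optimal ESW $1/g(x)$. Let $\hat g(x)$ be the reciprocal of the ESW of the returned lottery. Then
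$$g(x)\le\hat g(x)\le g(x)/(1-\varepsilon).$$
We describe the algorithm with real numbers. Since $g$ is monotone and homogeneous, rounding the queries to relative precision $O(\varepsilon)$ changes only the constant in the theorem.

*Estimating a dual vector.* Given $x>0$, we find with high probability a vector $\hat w$ such that
$$\hat w\in W\quad\text{and}\quad\hat w\cdot x\ge(1-10\sigma)g(x).\tag{4}$$

Let $z$ be uniform in the box $\prod_i[x_i,(1+\sigma)x_i]$. Almost surely, $\nabla g(z)\in W$ and $\nabla g(z)\cdot z=g(z)$. Thus $\bar w=\mathbb E[\nabla g(z)]$ lies in $W$ and satisfies $(1+\sigma)\,\bar w\cdot x\ge g(x)$.

Fix $i$. Obtain $z^+$ and $z^-$ from $z$ by moving coordinate $i$ to its upper and lower endpoint. Integrating along this coordinate gives
$$\sigma x_i\bar w_i=\mathbb E[g(z^+)-g(z^-)].$$
Let $\Delta_i=(1-\varepsilon)\hat g(z^+)-\hat g(z^-)$. On the box we have $g\le2g(x)$, so $|\Delta_i|\le4g(x)$ and
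$$0\le g(z^+)-g(z^-)-\Delta_i\le6\varepsilon g(x).$$
By Hoeffding's inequality, the mean $\bar\Delta_i$ of polynomially many samples is within $\varepsilon g(x)$ of $\mathbb E[\Delta_i]$, except with exponentially small probability. Set
$$\hat w_i=\frac{\max\{0,\ \bar\Delta_i-\varepsilon\hat g(x)\}}{\sigma x_i}.$$
Then $0\le\hat w_i\le\bar w_i$ and $\sigma x_i(\bar w_i-\hat w_i)\le9\varepsilon g(x)$. The set $W$ is closed under decreasing coordinates toward zero, so $\hat w\in W$. Summing over $i$ and using $\varepsilon n=\sigma^2$ gives (4).

*Finding good scales.* Run Hedge (Freund and Schapire 1997) for $T$ steps, with the agents as experts. In step $t$, it chooses a positive probability vector $x^t$. We give it the loss vector $\hat w^t$ obtained from (4) at $x^t$. Its regret bound is
$$\frac1T\sum_t\hat w^t\cdot x^t\le\min_i\frac1T\sum_t\hat w^t_i+O\Big(\rho\sqrt{\tfrac{\log n}{T}}\Big).$$
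The average of the $\hat w^t$ lies in $W$. Its constraint for an optimal allocation shows that the minimum is at most $1/\mathrm{OPT}$. For polynomially large $T$, the last term is at most $\sigma/(nU)\le\sigma/\mathrm{OPT}$. Hence some $t$ satisfies
$$(1-10\sigma)\,g(x^t)\le(1+\sigma)/\mathrm{OPT}.$$

The lottery returned at $x^t$ gives each agent $i$ expected utility at least $x_i^t/\hat g(x^t)$. Since $\varepsilon\le\sigma$, its expected total utility is at least $(1-12\sigma)\mathrm{OPT}$. We output the best allocation in the support of any returned lottery. Accounting for the deleted agents, the ratio is at least $1-13\sigma$.

*Arbitrary ε.* For a small constant $c>0$, split the agents into $O(1+\varepsilon n)$ blocks of size at most $\max\{1,c/\varepsilon\}$. Solve each block with all goods available. The first part gives ratio 1/2 for a block, and a block with one agent is trivial. The block optima sum to at least the overall optimum, so the best answer has ratio $\Omega(1/(1+\varepsilon n))$. □

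### Lower Bound for Black-box Reductions

**Theorem 5.** *Let $n\ge2$ and $\varepsilon\in(0,1)$. For every black-box reduction making at most $J\ge1$ queries, there are a market with $n$ agents and 0/1 utilities, and a valid $(1-\varepsilon)$-approximate oracle, on which the ratio is $O(\log(nJ)/(\varepsilon n))$ with probability at least 4/5.*

*Proof.* The claim is trivial unless $\varepsilon n\ge120$. Take a keyed market with $A=[n]$ and $\beta=\ell=\lceil\log_2(20nJ)\rceil$. Choose $s\in\{0,1\}^\ell$ uniformly, and put each type in $R$ independently with probability $\varepsilon/6$. Agent $a$ has utility $v_{a,s}$ if $a\in R$, and $v_{a,\bot}$ otherwise.

The oracle regards the agents of a queried market as one group. If no level set exposes $R$, it returns a canonical optimal lottery for that market with all passwords replaced by ⊥. Otherwise it returns a true optimum. Lemma 2 shows that this oracle is valid.

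Fix the random choices of the reduction, and consider its run when all passwords are ⊥ and $R=\emptyset$. The queries and output of this run do not depend on the random pair $(R,s)$. We compare it with the real run.

- By (1), a fixed set exposes $R$ with probability at most $2^{-\beta}$. A MaxESW query therefore gets a different answer with probability at most $n2^{-\beta}$.
- A value query to agent $a$ gets a different answer only if the bundle contains exactly one key of type $a$ and its string is $s$. This has probability at most $2^{-\beta}$.
- By Lemma 1, the output has more than β winners only if the event just described occurs for one of its $n$ bundles. This has probability at most $n2^{-\beta}$.

With probability at least $1-2nJ\,2^{-\beta}\ge9/10$, the runs coincide and the output has USW at most β. By the lower-tail Chernoff bound, $|R|\ge\varepsilon n/12$ with probability at least $1-e^{-\varepsilon n/48}\ge9/10$. The optimum is at least $|R|$. Thus the ratio is at most $12\beta/(\varepsilon n)$ with probability at least 4/5. Averaging gives a fixed pair $(R,s)$ with this property. □

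## Conclusion

The reduction from MaxESW to MaxUSW gives the best possible ratio for every class closed under direct sums. Under closure by scaling alone, and assuming NP ≠ RP, a different algorithm can beat its guarantee by a factor of $n^{1-\delta}$. The transition occurs at relative error about $1/n$. Error $o(1/n)$ for MaxESW always yields nearly optimal welfare, whereas error $n^{-1+\delta}$ is compatible with polynomial hardness.

Two questions remain. Theorems 2 and 3 approach the two ends of the trade-off in Theorem 4 with succinct classes, but we have shown the intermediate range to be tight only for black-box reductions. We also do not know whether the two problems have the same approximability for budget-additive utilities, which are not closed under direct sums.
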